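\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{Age of Gossip with Fewer Connections\\ on Arbitrary Undirected Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ nodes that track a source by Poisson gossiping, and ask how many links are needed to maintain the \emph{version age} of every node. Links may be deleted and rates reallocated, but no node may increase its total rate. One choice must serve a given polynomial-size family of source placements, such as all single-node placements. Fix a small $\epsilon>0$. When each node splits its rate evenly among its neighbors in an arbitrary undirected graph, we show that $n\log^{O(1)}n$ links suffice to keep every age below $1+\epsilon$ times its original value. If every age must also stay above $1-\epsilon$ times its original value, the worst-case number of links is $n^{\frac54}$, up to logarithmic factors. When the rates lie in a polynomial range and opposite rates differ by a factor of at most $\beta\le n^2$, this two-sided number is $n\sqrt{\beta}$, again up to logarithmic factors. For symmetric rates, we find the exact worst-case order, $\Theta(n\log^2 n)$, under both requirements. All upper bounds use one sampling rule, which is valid in every directed network.
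\end{abstract}

\section{Introduction}

The age of information \cite{Kaul} measures how old the knowledge of a monitor is. Its discrete counterpart, the version age, counts the source updates that the monitor has missed. Reference \cite{Yates} gives a recursion for the version age in networks whose nodes gossip according to Poisson processes, and shows that a fully connected network of $n$ nodes has age of order $\log n$.

Buyukates, Bastopcu, and Ulukus \cite{BBU,BBUj} divide the nodes into communities. Among other things, they observe that $\log n$ fully connected clusters retain the $O(\log n)$ age with only $O(n/\log n)$ connections per node. Later works find the age scaling for generalized rings and grids \cite{SU}, and for random graphs \cite{Mar}, where bounded degree already gives $O(\log n)$. Reference \cite{MM} identifies the age with a first passage time and determines its order on all bounded-degree graphs. These works compare the ages of different topologies. They do not say how many links of a \emph{given} network are needed for its age.

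The corresponding question for cuts and Laplacians is answered by graph sparsification \cite{BK,SS}, where $O(n)$ edges suffice for any fixed accuracy \cite{BSS}. For stochastic spreading, sampling by effective resistance is evaluated through simulations in \cite{MSM}, after the rates in the two directions have been averaged. Gossip rates, however, are usually not symmetric. Under the rule of \cite{Yates,BBU}, which we call \emph{uniform gossip}, a node divides its rate evenly among its neighbors. On an irregular graph, the two directions of an edge can then have very different rates.

Motivated by these, we determine how far the observation of \cite{BBU} extends to arbitrary topologies. We call a sparser network \emph{fresh} if no age grows by more than a factor $1+\epsilon$, and \emph{faithful} if every age is preserved within $1\pm\epsilon$. A designer needs the former, and a reduced model of an existing network needs the latter. Our results are summarized in Table~\ref{tab}.

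\begin{table}[h]
\centering
\caption{Worst-case number of links for fixed $\epsilon\le\frac14$ and all single-node sources. A tilde hides powers of $\log n$. The second row assumes a polynomial range of rates.}
\label{tab}
\begin{tabular}{l|c|c}
network & fresh & faithful\\ \hline
uniform gossip, undirected graph & $\tilde\Theta(n)$ & $\tilde\Theta(n^{5/4})$\\
opposite rates within $\beta\le n^2$ & $\tilde O(n\sqrt\beta)$ & $\tilde\Theta(n\sqrt\beta)$\\
symmetric rates & $\Theta(n\log^2n)$ & $\Theta(n\log^2n)$
\end{tabular}
\end{table}

We first show that, in any directed network, it suffices to sample each link according to the probability that it is the fastest route between its endpoints. We then bound the sum of these probabilities for each class of networks, and prove converses that apply to every method of selecting links and rates. The last row shows that, even for symmetric rates, version age requires more links than cuts and Laplacians do.

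We use several known ideas. Importance sampling of edges comes from \cite{BK,SS}, and stopped martingales are used for sparsification in \cite{KPPS}. Recursive removal of sparse cuts appears in \cite{KVV}, and counting the changes of a minimum random label appears in \cite{Cohen}. A $\sqrt\beta$ dependence also arises, for a different quantity, in cut sketches of directed graphs \cite{CCPS}.

\section{System Model and the Age Metric}

A network is a matrix $w$ of nonnegative rates on $\mathcal N=\{1,\dots,n\}$, $n\ge2$. Node $u$ sends its version to node $v$ as a rate $w_{uv}$ Poisson process, and $v$ keeps the newer version. A \emph{link} is an ordered pair $e=(u,v)$ with $w_e=w_{uv}>0$. Its tail is $u$ and its head is $v$. We write $w(A,B)$ for the total rate from $A$ to $B$. Uniform gossip on an undirected graph with degrees $d_u$ has $w_{uv}=\lambda/d_u$ for adjacent $u,v$. We choose the time unit so that $\lambda=1$.

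The source, node $0$, generates versions at rate $\lambda_e$ and updates node $j$ at rate $w_{0j}=\sigma_j$. We do not count these connections as links. The \emph{source vector} $\sigma$ is arbitrary. It is uniform in \cite{Yates}, and a \emph{single-node source} has one entry equal to $1$ and the others equal to $0$. Let $\Delta_S$ be the limiting expected version age of the freshest node of $S$. By \cite[Thm.~1]{Yates},
\begin{align}\label{rec}
\Delta_S=\frac{\lambda_e+\sum_{j\in\mathcal N\setminus S}w(j,S)\Delta_{S\cup\{j\}}}{w(0,S)+\sum_{j\in\mathcal N\setminus S}w(j,S)}.
\end{align}

Give each link and each source connection an independent exponential length $\tau_e$ of rate $w_e$. Let $T(A,B)$ be the length of a shortest directed path from $A$ to $B$. It has the law of the time that gossip takes to carry one packet from $A$ to $B$. Conditioning on the shortest connection into $S$ shows that $\lambda_e\E T(0,S)$ satisfies (\ref{rec}). Hence, as in \cite{MM}, the age of node $i$ is
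\begin{align}\label{fpp}
\Delta_i(w,\sigma)=\lambda_e\,\E T(0,i).
\end{align}
Put $D(u,v)=\E T(u,v)$. Under a single-node source at $u$, the age of $v$ is $\lambda_e(1+D(u,v))$. In the clustered model of \cite{BBU}, every path into a cluster passes through its cluster head. By (\ref{fpp}) the age at the cluster head is then exactly additive, so our upper bounds apply cluster by cluster.

A \emph{thinning} of $w$ is a network $w'$ that uses only links of $w$ and satisfies $w'(u,\mathcal N)\le w(u,\mathcal N)$ for all $u$. Given a family $\Sigma$ of source vectors and $\epsilon\in(0,1)$, a thinning is \emph{$\epsilon$-faithful} if
\begin{align}\label{faith}
(1-\epsilon)\Delta_i(w,\sigma)\le\Delta_i(w',\sigma)\le(1+\epsilon)\Delta_i(w,\sigma)
\end{align}
for all $i$ and all $\sigma\in\Sigma$ with $\Delta_i(w,\sigma)<\infty$. It is \emph{$\epsilon$-fresh} if the right inequality holds. In all upper bounds, $\Sigma$ is any given family of $n^{O(1)}$ source vectors. In all lower bounds, $\Sigma$ consists of the $n$ single-node sources. The notation $\tilde O$ hides a fixed power of $\log n$, and $L=\lceil\log_2(2n)\rceil$.

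We will reveal $T(A,B)$, for disjoint $A$ and $B$, by a \emph{two-sided exploration}. Its state consists of two disjoint sets, initially $A$ and $B$, and residual lengths, initially $\tau_e$. While a forward clock runs, the residual lengths of all connections leaving the first set decrease at unit speed. When one reaches zero, its head joins that set. While a backward clock runs, the same is done for the connections entering the second set and their tails. The exploration ends when a connection from the first set to the second reaches zero.

A shortest residual path between the sets leaves the first once and enters the second once. Therefore, $T(A,B)$ always equals the sum of the clock readings $t_1,t_2$ and the residual distance. Before the end, the sets are $\{j:T(A,j)\le t_1\}$ and $\{j:T(j,B)\le t_2\}$. By memorylessness, at any stopping time before the end, the residual distance is conditionally distributed as the passage time between the current sets in an independent copy of the network.

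\section{Version Age with Fewer Connections}

For a link $e=(u,v)$, define
\begin{align}
D_e=D(u,v),\qquad p_e=w_eD_e,\qquad \Lambda(w)=\sum_e p_e.
\end{align}
If $T'$ is the passage time from $u$ to $v$ without $e$, then $p_e=w_e\E\min\{\tau_e,T'\}=\Prb(\tau_e<T')$. Thus, $p_e\le1$ is the probability that $e$ is the fastest route from its tail to its head. This local quantity controls the effect of $e$ on every age in the network.

\begin{lemma}\label{one}
Fix a source vector and disjoint sets $A,B\subseteq\mathcal N\cup\{0\}$ with $F=\E T(A,B)<\infty$. For each link, let $\alpha_e=-\frac{w_e}{F}\frac{\partial F}{\partial w_e}$. Then $0\le\alpha_e\le p_e$ and $\sum_e\alpha_e\le1$. If $p_e<1$, deleting $e$ multiplies $F$ by $1+x_e$, where
\begin{align}\label{del}
\alpha_e\le x_e\le\frac{\alpha_e}{1-p_e}.
\end{align}
\end{lemma}

\begin{Proof}
By a recursion like (\ref{rec}), $F$ is a rational function of the positive rates. Multiplying all link rates by $c\ge1$ reduces $F$ by a factor of at most $c$. Differentiating at $c=1$ gives $\sum_e\alpha_e\le1$.

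Fix $e=(u,v)$ and write $T=T(A,B)$. Let $T^0$ and $T^\infty$ be its values when $\tau_e$ is set to $0$ and to $\infty$. Then $Z=T-T^0$ satisfies
\begin{align}
Z&=\min\{\tau_e,T^\infty-T^0\}\label{z1}\\
&=\big(T-T(A,u)-T(v,B)\big)^+.\label{z2}
\end{align}
By (\ref{z1}), $\Prb(Z>t)=\exp(-w_et)\,\Prb(T^\infty-T^0>t)$. Hence, after adding $h\ge-w_e$ to $w_e$, the mean passage time is
\begin{align}\label{lap}
\E T^0+\int_0^\infty \exp(-ht)\,\Prb(Z>t)\,dt.
\end{align}

Fix $s\ge0$. Run the forward clock until $u$ is reached and for a further time $s$. Then run the backward clock until $v$ is reached. By (\ref{z2}), the exploration completes these steps without ending exactly when $Z>s$. The residual distance is then $Z-s$. Since the two sets contain $u$ and $v$, respectively, its conditional mean is at most $D_e$. That is,
\begin{align}\label{mrl}
\int_s^\infty\Prb(Z>t)\,dt\le D_e\,\Prb(Z>s).
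\end{align}
Let $m_j=\int_0^\infty\frac{t^j}{j!}\Prb(Z>t)\,dt$. Integrating (\ref{mrl}) against $s^j/j!$ gives $m_{j+1}\le D_em_j$. Also, $m_0=\E Z\le F$. By (\ref{lap}), we have $\alpha_e=w_em_1/F$ and $x_e=\sum_{j\ge1}w_e^jm_j/F$. The claims follow.
\end{Proof}

\begin{theorem}\label{sample}
Every network $w$, directed or not, has an $\epsilon$-faithful thinning with $O(\epsilon^{-2}\Lambda(w)\log n)$ links.
\end{theorem}

\begin{Proof}
Let $\gamma=\epsilon/3$ and $K=C_0\epsilon^{-2}\log(n|\Sigma|)$, where $C_0$ is a large absolute constant. Keep each link independently with probability $q_e=\min\{1,Kp_e\}$, and give it rate $w_e/q_e$ if it is kept. With probability at least $3/4$, at most $4K\Lambda(w)$ links are kept.

To analyze the sample, we reach it gradually. For $s\in[0,1]$, let $a_e(s)=w_e+s(w_e/q_e-w_e)$. With independent uniform variables $U_e$ on $[0,1]$, put
\begin{align}
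W_e(s)=a_e(s)\,\mathbf 1\{U_e\le w_e/a_e(s)\}.
\end{align}
Then $W(0)=w$, and $W(1)$ is the sample. In this Markov process, a surviving link grows at speed $a_e'\le1/(KD_e(w))$ and is deleted at rate $a_e'/a_e$. Links with $q_e=1$ never change. The others satisfy $a_e\le1/(KD_e(w))$.

We monitor the following mean passage times: the finite values $\E T(0,i)$ for $\sigma\in\Sigma$; the values $D(u,v)$ for the links of $w$; and $\E T(u,\mathcal N\setminus\{u\})$, which is the reciprocal of the total rate of $u$, for each transmitting node. There are at most $n|\Sigma|+n^2$ of them. We stop when one of them, $F$, first has $|\log(F(W(s))/F(w))|\ge\gamma$.

Before stopping, $D_e(W)\le2D_e(w)$. Thus, with $p_e$ now evaluated at $W(s)$, each changing link satisfies
\begin{align}\label{small}
p_e\le 2/K,\qquad (a_e'/a_e)\,p_e\le2/K.
\end{align}
Fix a monitored $F$ and a real $\theta$ with $1\le|\theta|\le K/4$. By Lemma~\ref{one} at $W(s)$, the quantity $y_e=\log(1+x_e)$ satisfies $0\le y_e\le2\alpha_e$ and $|y_e-\alpha_e|\le2p_e\alpha_e$. In particular, $|\theta y_e|\le1$, so $\exp(\theta y_e)\le1+\theta y_e+\theta^2y_e^2$. The drift of $F(W(s))^\theta$ is therefore
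\begin{align}
&F^\theta\sum_e\frac{a_e'}{a_e}\big(\exp(\theta y_e)-1-\theta\alpha_e\big)\nonumber\\
&\qquad\le6\theta^2F^\theta\sum_e\frac{a_e'}{a_e}p_e\alpha_e\le\frac{12\theta^2}{K}F^\theta,
\end{align}
where the sums are over surviving links, and we used (\ref{small}) and $\sum_e\alpha_e\le1$.

Hence, the stopped process $F(W(s))^\theta\exp(-12\theta^2s/K)$ is a supermartingale. Taking $\theta=\pm\gamma K/24$ shows that $F$ causes the stop with probability at most $2\exp(-\gamma^2K/48)$. By a union bound, there is no stop with probability at least $3/4$.

In that case, multiply all sampled rates by $\exp(-\gamma)$. No node then exceeds its original total rate. Every age is between $\exp(-\gamma)$ and $\exp(2\gamma)$ times its original value, which gives (\ref{faith}).
\end{Proof}

We note that the sampling rule depends on $\Sigma$ only through its size. It remains to bound $\Lambda(w)$ for each class of networks and to prove converses.

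\subsection{Version Age in Networks with Asymmetric Rates}

We start with a standard decomposition.

\begin{lemma}\label{cut}
Give the vertices of an undirected graph on at most $2n$ vertices positive weights $\mu$, with total $M$. The vertices can be partitioned so that at most $ML$ edges join different parts, and every split of a part into nonempty sets $X,X'$ is crossed by at least $\min\{\mu(X),\mu(X')\}$ edges.
\end{lemma}

Lemma~\ref{cut} follows by splitting parts as long as the condition is violated. We charge the crossing edges to the side with fewer vertices, at most $\mu(v)$ to each vertex $v$. No vertex is charged more than $L$ times.

The next lemma shows that slow reverse links still create detours. A packet that alternates between the two directions multiplies at the geometric mean of their rates.

\begin{lemma}\label{two}
In any network, let $E$ be a set of links with tails in $A$ and heads in $B$, where $A$ and $B$ may overlap. Suppose that $w_{uv}\ge\omega_1>0$ and $w_{vu}\ge\omega_2>0$ for all $(u,v)\in E$. Then
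\begin{align}
\omega_1\sum_{e\in E}D_e=O(L^{19}Q),\qquad Q=n+\sqrt{|A||B|\frac{\omega_1}{\omega_2}}.
\end{align}
\end{lemma}

\begin{Proof}
We show that any $m$ links of $E$ include one with $\omega_1D_e=O(L^{18}Q/m)$. Applying this to the $m$ largest values of $D_e$ and summing over $m$ proves the lemma. Since $\omega_1D_e\le1$, we may assume $m>8L^5Q$.

First, we find a well-connected set of links. View the $m$ links as a bipartite graph on disjoint copies of $A$ and $B$, and group the vertices by degree into dyadic classes. Some class of tails with degrees in $(a/2,a]$ and some class of heads with degrees in $(b/2,b]$ span at least $m/L^2$ edges. These classes have at most $2m/a$ and $2m/b$ vertices, and
\begin{align}\label{ab}
a\ge\frac{m}{L^2|A|},\qquad b\ge\frac{m}{L^2|B|}.
\end{align}
Let $\phi=1/(8L^3)$. Apply Lemma~\ref{cut} to the subgraph spanned by the two classes, with weight $\phi a$ on tails and $\phi b$ on heads. At most $4\phi mL<m/L^2$ edges are cut. Thus, some part contains a link $(u_0,v_0)$. Let $A'$ and $B'$ be the tails and heads of that part. From now on, degrees are taken within the part.

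By (\ref{ab}), $\phi a$ and $\phi b$ exceed $1$. Splitting off one vertex shows that all degrees are at least two. Hence $|A'|\ge2$, and the same split shows that every tail has degree at least $\phi a$. For $S\subseteq B'$, put $\bar S=B'\setminus S$ and $h=\min\{|S|,|\bar S|\}$. Placing each tail on the side that holds most of its neighbors gives $\sum_u\min\{\deg_Su,\deg_{\bar S}u\}\ge\phi bh$. Therefore,
\begin{align}\label{prod}
\sum_{u\in A'}\deg_Su\,\deg_{\bar S}u\ge\tfrac12\phi^2abh.
\end{align}

Next, we spread a packet from $u_0$. Set
\begin{align}
t=\frac{L^2Q}{m\omega_1},\qquad r=\frac{\omega_1t}{2},\qquad q=\frac1{2b\omega_1t}.
\end{align}
We have $\omega_1t\le1$. By (\ref{ab}), each of $a\omega_1t$, $b\omega_1t$, and $ab\omega_1\omega_2t^2$ is at least $1$. In particular, $q\le\frac12\min\{1,a\omega_2t\}$. Wait until $u_0$ has sent the packet directly to $\lceil\phi ar\rceil$ heads, and let $S$ be this set. Until then, at least $\phi a/2$ of its neighbors have not been contacted. The expected wait is thus at most $2(\phi ar+1)/(\phi a\omega_1)=O(t/\phi)$.

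We enlarge $S$ in rounds, each consisting of two windows of length $t$. A tail is \emph{active} if it receives a transmission from $S$ in the first window. For a tail $u$, this has probability at least $q\deg_Su/a$. Each link \emph{fires} in the second window with probability at least $r$. By discarding successes at random, we make these probabilities exact. All these events are independent. At the end of the round, we add to $S$ the heads of all fired links with active tails.

Let $Y$ count such links into $\bar S$, and let $X\le Y$ count their distinct heads. Since $qr=1/(4b)$, (\ref{prod}) gives $\E Y\ge\phi^2h/8$. The hits on one head are independent, and their probabilities sum to at most $1/4$. Hence $\E X\ge\E Y/2$. The contributions of different tails are independent, so $\operatorname{Var}Y\le(1+ar)\E Y$. The Paley--Zygmund inequality now gives
\begin{align}\label{pz}
\Prb\Big(X\ge\frac{\phi^2h}{32}\Big)\ge\frac{\E Y}{16(\E Y+1+ar)}.
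\end{align}

While $|S|\le|B'|/2$, we have $h=|S|\ge\phi(1+ar)/2$, so (\ref{pz}) is $\Omega(\phi^3)$. This phase ends after $O(\phi^{-5}L)$ expected rounds. Afterwards, $\E|\bar S|$ shrinks by a factor $1-\phi^2/16$ per round, and $\bar S$ is empty after $O(\phi^{-2}L)$ more expected rounds. Thus, $D(u_0,v_0)=O(L^{16}t)$, as required.
\end{Proof}

For the converses, we use the fact that mean passage times limit rates. Suppose that $D(z,x)\le r<D(z,y)<\infty$ for all $x$ in a set $U$. Then
\begin{align}\label{inrate}
w(U,y)\le\frac1{D(z,y)-r}.
\end{align}
Indeed, a packet from $z$ first reaches $y$ at a rate equal to the total rate from its current holders to $y$. This happens once, so $\sum_xw_{xy}\E(T(z,y)-T(z,x))^+=1$, which implies (\ref{inrate}).

\begin{theorem}\label{beta}
Let $1\le\beta\le n^2$. Suppose that $w_{uv}\le\beta w_{vu}$ for all $u,v$, and that all nonzero rates are within a factor $n^{O(1)}$ of each other. Then $w$ has an $\epsilon$-faithful thinning with $\tilde O(\epsilon^{-2}n\sqrt\beta)$ links. For some such networks, every $\frac12$-faithful thinning has $\Omega(n\sqrt\beta)$ links.
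\end{theorem}

\begin{Proof}
Group the links into $O(\log n)$ classes with rates in $[\omega,2\omega)$. Lemma~\ref{two} with $\omega_1=\omega$ and $\omega_2=\omega/\beta$ gives $\Lambda(w)=\tilde O(n\sqrt\beta)$, and Theorem~\ref{sample} applies.

For the converse, let $d=\lfloor\sqrt{\beta/20}\rfloor$. If $d<2$, a ring gives the bound $\Omega(n)$. Otherwise, take $\lfloor n/(2d)\rfloor$ disjoint communities, and leave the other nodes isolated. Each community is complete bipartite with sides $A,B$ of size $d$. The rates are $1/d$ from $A$ to $B$, and $1/(\beta d)$ from $B$ to $A$. Each node of $A$ then has total incoming rate at most $1/(20d^2)$.

Let $D'$ denote mean passage times in a $\frac12$-faithful thinning $w'$. For distinct $u,u'\in A$ and $v\in B$, we have $D(u,v)\le d$ and $D(u,u')\ge20d^2$. Thus, $D'(u,v)\le2d$ and $D'(u,u')\ge10d^2-\frac12$. By (\ref{inrate}), $w'(B,u')\le1/(8d^2)$, and hence
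\begin{align}\label{back}
w'(B,A)\le\frac1{8d}.
\end{align}
If $(u,v)$ is deleted, every path from $u$ to $v$ uses a link from $B$ to $A$. Then $D'(u,v)\ge8d$, a contradiction. Hence all $\Omega(nd)$ links from $A$-sides to $B$-sides are kept.
\end{Proof}

\subsection{Version Age under Uniform Gossip}

Under uniform gossip, opposite rates may differ by a factor of order $n$, so Theorem~\ref{beta} gives only $\tilde O(n^{3/2})$. The correct exponent is smaller, because nodes of high degree tend to form a few large communities.

\begin{theorem}\label{push}
Uniform gossip on any undirected graph has an $\epsilon$-faithful thinning with $\tilde O(\epsilon^{-2}n^{\frac54})$ links. On some graphs, every $\frac12$-faithful thinning has $\Omega(n^{\frac54})$ links.
\end{theorem}

\begin{Proof}
We show that $\Lambda(w)=\tilde O(n^{5/4})$. Apply Lemma~\ref{cut} to the graph with all weights equal to $n^{3/4}$. A part that is not a singleton has more than $n^{3/4}$ nodes, so there are at most $n^{1/4}$ such parts. The singletons have total degree at most $2n^{7/4}L$.

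First, consider links whose head lies in a non-singleton part $P$. All link rates are at least $1/n$. When $j$ nodes of $P$ hold a packet, another one receives it at rate at least $n^{-1/4}\min\{j,|P|-j\}$. Thus, a packet covers $P$ in expected time $O(n^{1/4}L)$. For a link $(u,v)$ with $v\in P$, we get
\begin{align}
D(u,v)\le\frac1{w(u,P)}+O(n^{1/4}L).
\end{align}
Multiply by $w_{uv}$ and sum. The first term contributes at most one per pair $(u,P)$, and all rates sum to at most $n$. The total is $O(n^{5/4}L)$.

Second, there are at most $n^{5/4}$ links whose tail has degree at most $n^{1/4}$. Each contributes at most $1$.

Third, group the remaining links into $O(L^2)$ classes with $d_u\in[d,2d)$ and $d_v\in[d',2d')$, where $d\ge n^{1/4}$. Their heads are singletons, so the head set of a class satisfies $|B|\le2n^{7/4}L/d'$. Lemma~\ref{two} applies with $\omega_1=1/(2d)$ and $\omega_2=1/(2d')$, and
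\begin{align}
|A||B|\frac{\omega_1}{\omega_2}\le n\cdot\frac{2n^{7/4}L}{d'}\cdot\frac{d'}{d}\le2Ln^{5/2}.
\end{align}
Each class contributes $\tilde O(n^{5/4})$. Theorem~\ref{sample} gives the upper bound.

For the converse, take $400d^3$ complete bipartite communities with sides of size $d$. Let $\mathcal B$ be the union of their $B$-sides. Add a set $H$ of $c=20d^3$ hubs, each adjacent to all of $\mathcal B$. Choose $d$ as large as possible and leave any other nodes isolated, so that $d=\Theta(n^{1/4})$.

Fix a community $(A,B)$ and a $\frac12$-faithful thinning $w'$. The original rates from $A$ to $B$ are $1/d$, and each node of $A$ has incoming rate $d/(c+d)\le1/(20d^2)$. Thus, (\ref{back}) holds as before.

Any two hubs $z,z'$ have $D(z,z')=O(\log d)$. To see this, suppose that $j\le c/2$ hubs hold a packet. They pass it to $j$ nodes of $\mathcal B$ within expected time $2$. These bring the number of informed hubs to $\min\{2j,c/2\}$ within expected time $4$. Once $c/2$ nodes of $\mathcal B$ hold the packet, $z'$ receives it at rate at least $1/4$.

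A path from a hub $z$ to $v\in B$ uses a link from $H$ to $v$ or a link from $B$ to $A$. In $w$, each of these two sets has total rate at most $1/(20d)$, so $D(z,v)\ge10d$. Hence $D'(z,v)\ge5d-\frac12$, whereas $D'(z,z')=O(\log d)$. For large $d$, (\ref{inrate}) gives $w'(H,v)\le1/(4d)$.

If a link $(u,v)$ from $A$ to $B$ is deleted, every path from $u$ to $v$ also uses one of these two sets of links. Their total rate in $w'$ is at most $3/(8d)$. Thus $D'(u,v)\ge8d/3$, which contradicts $D'(u,v)\le2d$. All $400d^5=\Omega(n^{5/4})$ such links must be kept.
\end{Proof}

In this example, the nodes of $\mathcal B$ rarely update their own communities, and a faithful thinning must reproduce this delay. A fresh thinning may remove it. The next theorem shows that this is possible on every graph.

\begin{theorem}\label{fresh}
Uniform gossip on any undirected graph has an $\epsilon$-fresh thinning with $\tilde O(\epsilon^{-\frac52}n)$ links.
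\end{theorem}

\begin{Proof}
We let each node spend a small extra rate on replying to its neighbors, in proportion to the rates it receives from them. Put $\delta=\epsilon/3$ and $r_v=\max\{1,w(\mathcal N,v)\}$, and define
\begin{align}
w^+_{vu}=w_{vu}+\delta\,\frac{w_{uv}}{r_v}.
\end{align}
The network $w^+$ has the same links as $w$, no larger ages, and total rate at most $1+\delta$ per node. With $D^+$ denoting its mean passage times,
\begin{align}\label{plus}
\Lambda(w^+)=\sum_{(u,v)}w_{uv}D^+(u,v)+\sum_{(u,v)}\frac{\delta w_{uv}}{r_v}D^+(v,u).
\end{align}

Group the links $(u,v)$ into $O(L^2)$ classes with $d_u\in[d,2d)$ and $r_v\in[r,2r)$, where $r\ge1$. Since $\sum_vr_v\le2n$, a class has at most $2n/r$ heads. Apply Lemma~\ref{two} in $w^+$ with $\omega_1=1/(2d)$ and $\omega_2=\delta/(4dr)$. Then $Q\le n+2n/\sqrt\delta$, so the class contributes $\tilde O(n/\sqrt\delta)$ to the first sum in (\ref{plus}). For the second sum, apply the lemma to the reversed links with $\omega_1$ and $\omega_2$ exchanged, which gives $Q\le2n$.

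Hence $\Lambda(w^+)=\tilde O(n/\sqrt\delta)$. Take a $\delta$-faithful thinning of $w^+$ from Theorem~\ref{sample} and divide its rates by $1+\delta$. The result is a thinning of $w$ in which no age has grown by more than a factor $(1+\delta)^2\le1+\epsilon$.
\end{Proof}

On a connected graph with single-node sources, every node needs an incoming link. Thus, for fixed $\epsilon$, Theorem~\ref{fresh} is optimal up to logarithmic factors.

\subsection{Version Age in Networks with Symmetric Rates}

We now assume that $w_{uv}=w_{vu}$, as in uniform gossip on a regular graph. In this case we determine the logarithmic factors as well.

\begin{lemma}\label{foster}
A network with symmetric rates has $\Lambda(w)\le4n\log n$.
\end{lemma}

\begin{Proof}
Give the nodes distinct labels in uniformly random order. Let them gossip, with each receiver keeping the smaller label. The label of $v$ at time $t$ is the minimum over the set $I_v(t)$ of nodes from which a sequence of transmissions has reached $v$. This set grows with $t$ and is independent of the labels. Hence, the label of $v$ changes at most $\sum_{j=2}^n1/j\le\log n$ times in expectation. When two adjacent nodes have different labels, exactly one of the two links between them can cause a change. Therefore,
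\begin{align}\label{labels}
\frac12\sum_{(u,v)}w_{uv}\int_0^\infty\Prb\big(I_u(t)\cap I_v(t)=\emptyset\big)\,dt\le n\log n.
\end{align}

Reveal $I_u(t)$ and $I_v(t)$ backward in time. While the revealed sets $I,J$ are disjoint, an outside node $j$ joins them at rates $w(j,I)$ and $w(j,J)$, and they meet at rate $2w(I,J)$. By symmetry of $w$, this is the two-sided exploration of $T(u,v)$ with both clocks running. That exploration ends at time $T(u,v)/2$. The integral in (\ref{labels}) thus equals $D(u,v)/2$.
\end{Proof}

\begin{theorem}\label{sym}
Every network with symmetric rates has an $\epsilon$-faithful thinning with $O(\epsilon^{-2}n\log^2n)$ links. There are such networks, with bounded total rate per node, in which every $\frac14$-fresh thinning has $\Omega(n\log^2n)$ links. Thinnings are not required to be symmetric in either statement.
\end{theorem}

\begin{Proof}
The upper bound follows from Lemma~\ref{foster} and Theorem~\ref{sample}. For the converse, we construct $\Theta(n\log n)$ bundles, each with $\Theta(\log n)$ connections. If half of a bundle is deleted, a suitable source placement forces packets to find another route. We then show that no allocation of rates provides enough such routes.

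\emph{Construction.} Choose a large integer constant $C$, then a large integer constant $\rho$, and let the integer $s$ tend to infinity. Put $k=5^s$ and $b=s^2k^C$. There are $b$ left blocks and $b$ right blocks. The right blocks form $s^2$ groups of size $k^C$. Each block has one cluster in each of $2s$ \emph{layers}. A cluster has $k$ numbered positions and is fully connected with rates $1/(k-1)$. All connections below have the same rate in both directions.

Each block also has a \emph{gateway} for every set $I$ of $s$ layers. For each $i\in I$, a \emph{chain} of $100\rho s$ new relay nodes joins this gateway to a node in the layer-$i$ cluster of the block. The rate is $1/s$ at the gateway end, $1$ at the cluster end, and $\rho$ between relays. Different chains end at different cluster nodes, which is possible since $4^s\le k$.

For each left block, position, and group, choose a right block in that group uniformly and independently. In every layer, connect the nodes at that position of the two blocks with rate $1/(2s^2)$. These $2s$ connections form a \emph{bundle}. There are $P=bks^2$ bundles, and
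\begin{align}
n=(4+o(1))bks\le 5P/s,\qquad \log n=\Theta(s).
\end{align}
Consecutive values of $n$ have bounded ratio, so other network sizes are obtained by adding isolated nodes.

A position in a right block receives more than $2s^2$ bundles with probability at most $\exp(-s^2/3)$. With high probability this happens nowhere, and we assume so. Then relays have total rate at most $2\rho$, and all other nodes have total rate at most $3$.

\emph{A sparse thinning needs many detours.} Fix the network. Suppose that $w'$ is a $\frac14$-fresh thinning with at most $sP/4=\Theta(n\log^2n)$ links. Call a bundle \emph{weak} if $w'$ uses it in at most $s$ layers and gives it total rate at most $48/s$. The cluster nodes have total rate at most $12P/s$. Each condition thus fails for at most $P/4$ bundles, and at least $P/2$ bundles are weak.

For a weak bundle, choose a set $I$ of $s$ unused layers. Let $x$ and $y$ be the $I$-gateways of its left and right blocks. In $w$, consider the route through the layer of $I$ whose left-to-right bundle link is shortest. That link has mean length $2s$. Each chain takes at most $101s+1$ on average. Each cluster takes at most $\sum_{j<k}1/j\le2s$, the mean passage time in a complete graph \cite{Janson}. Hence $D(x,y)\le208s+2$, and so $D'(x,y)\le261s$. By Markov's inequality, $w'$ has a path from $x$ to $y$ of length at most $t=280s$ with probability at least $1/15$.

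In $w'$, the time to cross a chain dominates a sum of $100\rho s$ exponentials of rate $2\rho$. It is below $47s$ with probability $\exp(-\Omega(\rho s))$. By the choice of $\rho$, with high probability no chain is that short in either direction. A simple path from $x$ to $y$ through the bundle crosses at least six chains: one at each end, two to leave the layers of $I$, and two to return. Its length then exceeds $t$. Therefore, with probability at least $1/20$, some path from $x$ to $y$ of length at most $t$ avoids the bundle.

\emph{Detours predict the random choices.} We record the lengths in $w'$ as follows. A link leaving a non-relay node has the value $\hat\tau_e=\lfloor18\tau_e\rfloor$ if $\tau_e\le t$. It has $\hat\tau_e=\infty$ otherwise, or if it was deleted. We call this list a \emph{record}. Links leaving relays are not listed and are given length $0$.

A bundle is \emph{silent} if all its links have value $\infty$. For a left block $B$, let $R_B$ be the set of blocks with a gateway at recorded distance at most $18t$ from a gateway of $B$. A silent bundle from $B$ is \emph{predicted} if its right block is in $R_B$ and $|R_B|\le k^{C/2}$.

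We have $\E\exp(-\hat\tau_e)\le\exp(1)\,w'_e/18$. Summed over the links leaving a non-relay node, this is less than $1/2$. A simple path has only one continuation at a relay. Thus, the sum of $\E\exp(-\text{recorded length})$ over all simple paths from a given gateway to non-relay nodes is at most $2$. Hence
\begin{align}
\E|R_B|\le2\cdot4^s\exp(18t)=o(k^{C/2})
\end{align}
for large $C$.

A weak bundle is silent with probability at least $\exp(-48\cdot280)$, independently of the paths that avoid it. Let $\eta=\exp(-48\cdot280)/80$. The expected number of predicted bundles is then at least $(2\eta-o(1))P$. The number of finite entries in the record is a sum of independent indicators with mean at most $3nt\le4200P$. It is at most $8400P$ with high probability. Consequently, \emph{some record with at most $8400P$ finite entries predicts at least $\eta P$ bundles.}

\emph{Such a record is unlikely to exist.} Name each bundle link by its left block, position, group, layer, and direction. The names of the links then do not depend on the random choices of right blocks. For large $s$, a record has at most $kP$ entries. The number of records with at most $8400P$ finite entries is at most
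\begin{align}
\Big(\frac{\exp(1)\,k\,(18t+1)}{8400}\Big)^{8400P}\le k^{16800P}.
\end{align}

Fix a record, and reveal the right blocks of its non-silent bundles. This determines every $R_B$. The silent bundles are then predicted independently, each with probability at most $k^{-C/2}$. The record thus predicts at least $\eta P$ bundles with probability at most $2^Pk^{-C\eta P/2}$. Take $C\eta/2\ge16802$. By a union bound, with high probability the network admits no such record, and therefore no such thinning $w'$.
\end{Proof}

\section{Numerical Examples}

Theorem~\ref{sample} replaces the number of links by $\Lambda(w)$. In this section, we evaluate $\Lambda(w)$ in closed form for the cluster topologies of \cite{BBU}, with $n=120$ nodes and clusters of size $k$.

First, a uni-directional ring has no alternative routes, so $p_e=1$ and $\Lambda=120$. Second, a link of a bi-directional ring competes with one path of $k-1$ links, so $p_e=1-2^{-(k-1)}$. For $k=8$, this gives $\Lambda\approx238$ for $240$ links. Third, fully connected clusters have $\Lambda=n\sum_{j<k}1/j$. This gives $\Lambda\approx362$ for $1320$ links when $k=12$, and $\Lambda\approx643$ for $14280$ links when $k=120$. Thus, an almost eleven-fold increase in connections raises $\Lambda$ by a factor of less than two.

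Our constants and the hidden powers of $\log n$ are not optimized, and the theorems do not guarantee savings at this network size. We also note that the converses use single-node sources. The upper bounds cover the uniform source of \cite{Yates}, but we have not shown them to be tight when it is the only source vector of interest.

\end{document}
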